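\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Tm}{\mathcal T_m}

\begin{document}
\title{Optimal Speed--Accuracy Trade-offs in Robust Density Control\\ with Curl-Free Fluxes on Periodic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many macroscopic density controllers prescribe the divergence of a control flux, and then recover the flux by requiring it to be a gradient. We determine what this curl-free closure costs when the agents are subject to unknown bounded drifts. We consider a mean-field model on a periodic domain of dimension at least two, with positive diffusion, a smooth positive target, and control speed at most $M$ after a transient. For large $M$, the least worst-case steady-state error in $\Leb^\infty$ is $\exp(-M/\kappa)$ up to constant factors, where $\kappa$ is an explicit function of the convex set of admissible drifts. The lower bound holds even if the drift is known, and proportional feedback attains it. When the drifts range over a ball, no translation-invariant linear closure improves the exponent. In the plane, for a disc of radius $K$, the optimal $\Leb^p$ error is $\exp(-(1+2/p)M/K)$ up to a power of $M$. It is attained by an anti-windup controller whose analysis rests on a quasiconformal estimate. A nonlinear closure, in contrast, gives arbitrarily small error at a fixed speed. We also show that the switching law of Maffettone, Salzano and di Bernardo, with constant gains, does not reject all bounded space-dependent drifts.
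\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obotic} swarms, vehicles and microorganisms are often too numerous to be steered one by one. Continuification control handles such populations through their density. A feedback law is designed for a partial differential equation, and each agent samples the resulting velocity field at its own position \cite{nikitin,ring,survey}.

The quantity being designed is usually a scalar source $q=\nabla\cdot(\rho U)$, where $\rho$ is the density and $U$ is the velocity field. In two or more dimensions, $q$ does not determine $U$, so a \emph{closure} is needed. In \cite{mixed}, the flux $\rho U$ is taken to be curl-free and is computed from a Poisson equation. Maffettone, Salzano and di Bernardo \cite{source} combine this closure with a proportional and switching law, in order to reject unknown, heterogeneous and bounded drifts. They describe the choice of closure as arbitrary.

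The closure has no effect on the density generated by a given $q$. It does, however, decide how fast the agents must move. In this paper we ask how accurately any controller built on it can regulate the density at a given speed. We find that rejection of all bounded drifts is impossible at every finite speed. We identify the best achievable error in the uniform norm in every dimension $n\ge2$, and its exponential rate in every $\Leb^p$ norm for planar drifts ranging over a disc.

\subsection{Related Work and Main Contributions}
In \cite{source}, exponential convergence in $\Leb^2$ is established for bounding systems with constant drifts, and is extended to the actual population by a comparison argument. In \cite{perturbed}, a steady-state error bound under perturbations is derived on a ring, and the error is made small by increasing the proportional gain. Input-to-state stability of density feedback is studied in \cite{zheng,pascual}. These results are guarantees for particular designs. Obstructions for a whole class of controllers appear in \cite{emerick}, where the restriction is pointwise sensing. Our lower bounds allow complete information.

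The analytic origin of our obstruction is classical: the Helmholtz projection is unbounded on $\Leb^\infty$. Bourgain and Brezis \cite{bb} showed that $\nabla\cdot Y=f$ has bounded solutions for zero-mean $f\in\Leb^n$ on the torus, but that no bounded linear operator produces them. Nonlinear constructions are given in \cite{cdt}. These works concern exact solutions of a static equation. Here we obtain sharp rates for approximate rejection in closed loop, against unknown time-varying drifts. To our knowledge, such rates have not been obtained before.

We borrow several tools. The comparison between closures adapts the averaging argument behind the minimality of the Fourier projection \cite[Ch.~6]{cheney}. The planar controller combines the anti-windup architecture of Teel and Kapoor \cite{teel} with Lipschitz truncation by maximal functions, as in Acerbi and Fusco \cite{af}. Its exponent comes from an inequality of Astala, Iwaniec, Prause and Saksman \cite{aips}, which sharpens a consequence of Astala's area distortion theorem \cite{astala}.

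Our contributions, for periodic domains with $n\ge2$, positive diffusion and smooth positive targets, are as follows.
\begin{itemize}
\item We prove a lower bound on the $\Leb^p$ error for every curl-free flux of speed $M$. For drifts ranging over a ball, the bound extends, with the same exponent, to every translation-invariant linear closure (Theorem~\ref{th:lower}).
\item We show that proportional feedback attains the curl-free bound in $\Leb^\infty$ up to a constant factor (Theorem~\ref{th:prop}). With a nonlinear closure, the same feedback has arbitrarily small error at a fixed speed (Proposition~\ref{pr:nonlinear}).
\item In the plane, we design a curl-free controller that attains the optimal exponent in all $\Leb^p$ norms at once when the drifts range over a disc (Theorem~\ref{th:plane}).
\item We prove that the law of \cite{source} with constant gains $k_p,k_s$ has worst-case error at least of order $(1+k_s+\sqrt{k_p})^{-1}$ (Proposition~\ref{pr:switch}).
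\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} describe the model and the problem. Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:design} analyzes proportional feedback, and Section~\ref{sec:plane} treats the planar case. Section~\ref{sec:app} returns to the design of \cite{source}, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical Modeling}\label{sec:model}
Let $\Omega=[-\pi,\pi]^n$, $n\ge2$, with periodic boundary conditions. As in \cite{source}, the agents obey
\begin{equation}
\mathrm dx_i=[U(x_i,t)+g_i(t,X)]\dd t+\sqrt{2D}\dd W_i,\qquad i\in\{1,\dots,N\},
\end{equation}
where $X=(x_1,\dots,x_N)$ and the unknown drifts $g_i$ take values in a compact convex set $G$. Let $\rho$ be the probability density of the position of a uniformly chosen agent. By It\^o's formula,
\begin{equation}\label{eq:pde}
\rho_t+\nabla\cdot(\Phi+\rho g)=D\Delta\rho,\qquad \Phi=\rho U,
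\end{equation}
where $g(x,t)\in G$ is the conditional mean of that agent's drift given its position. Conversely, every measurable $G$-valued field $g$ arises in this way, by taking $g_i=g(x_i,t)$. We call such fields \emph{admissible drifts}, and we work with \eqref{eq:pde} throughout.

A \emph{solution} is a pair $(\rho,\Phi)$ satisfying \eqref{eq:pde} in distributions, such that $\rho$ is continuous on $\Omega\times[0,\infty)$, each $\rho(\cdot,t)$ is a probability density, and $\Phi$ is bounded on bounded time intervals. Initial densities $\rho_0$ are continuous and positive.

We write $\Ball$ and $\Sph$ for the closed unit ball and the unit sphere of $\mathbb R^n$, and $\langle\cdot\rangle_\omega$ for the average over $\omega\in\Sph$. On $\Omega$, $|x-x'|$ is the periodic distance, $\hat f(k)=\int_\Omega f\ee^{-\ii k\cdot x}\dd x$, and $\Delta^{-1}$ acts on zero-mean functions. The dot product is bilinear on $\mathbb C^n$.

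The \emph{curl-free closure} of \cite{mixed,source} is $\Phi=-\nabla\xi$ with $\xi$ periodic, that is, $\Phi=\nabla\Delta^{-1}q$ with $q=\nabla\cdot\Phi$. More generally, a \emph{translation-invariant linear closure} is a Fourier multiplier $\hat\Phi(k)=-\ii\ell_k\hat q(k)$, where
\begin{equation}
\ell_k\in\mathbb C^n,\qquad k\cdot\ell_k=1,\qquad \ell_{-k}=-\overline{\ell_k},\qquad k\in\mathbb Z^n\setminus\{0\}.
\end{equation}
No bound on $\ell_k$ is assumed. A flux \emph{obeys} $\ell$ if, for almost every $t$,
\begin{equation}\label{eq:closure}
\hat\Phi(0)=0,\qquad \hat\Phi(k)=\ell_k\,\big(k\cdot\hat\Phi(k)\big)\quad(k\ne0).
\end{equation}
The curl-free closure corresponds to $\ell_k=k/|k|^2$.

\section{Problem Statement}\label{sec:problem}
We want to keep the error $e=\rd-\rho$ small, where $\rd$ is a time-invariant desired density. The following assumptions hold throughout.

\begin{assumption}
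The diffusion coefficient satisfies $D>0$. The desired density has unit mass, belongs to $W^{2,\infty}(\Omega)$, and satisfies $\rho_*:=\min\rd>0$.
\end{assumption}

\begin{assumption}
The set $G$ is compact and convex, and has the origin in its interior. We put $K=\max_{g\in G}|g|$ and $h(u)=\max_{g\in G}g\cdot u$.
\end{assumption}

A solution \emph{has speed $M$} if, for some $t_0\ge0$,
\begin{equation}\label{eq:speed}
|\Phi|\le M\rho\quad\text{a.e. on }\Omega\times(t_0,\infty).
\end{equation}
A \emph{controller} is a causal rule that computes $\Phi$ from $\rho$ and produces a solution for every $\rho_0$ and every admissible drift. It has speed $M$ if all its solutions do. For $1\le p\le\infty$, our objective is to determine
\begin{equation}\label{eq:Ep}
E_p(M)=\inf\ \sup_{\rho_0,\,g}\ \limsup_{t\to\infty}\|e(\cdot,t)\|_p,
\end{equation}
where the infimum is over controllers of speed $M$ that obey the curl-free closure.

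The answer involves the constant
\begin{equation}\label{eq:kappa}
\kappa=\max_{v\in\Sph}\kappa(v),\qquad \kappa(v)=\big\langle h(A(\omega)v)\big\rangle_\omega,\qquad A(\omega)=I-n\,\omega\omega^\top .
\end{equation}
Since $|A(\omega)v|^2=1+n(n-2)(v\cdot\omega)^2\ge1$, we have $\kappa>0$.

\begin{remark}[Values of $\kappa$]\label{rem:kappa}
For $n=2$, $A(\omega)$ is a reflection and $A(\omega)v$ is uniformly distributed on the circle. By Cauchy's formula, $\kappa$ is the perimeter of $G$ divided by $2\pi$. Thus $\kappa=K$ for the disc $K\Ball$, and $\kappa=2(K_1+K_2)/\pi$ for the box $|g_j|\le K_j$ used in \cite{source}. For $n=3$ and $G=K\Ball$, we get $\kappa=K\int_0^1\sqrt{1+3s^2}\dd s\approx1.38K$.
\end{remark}

\begin{remark}[Transients]
Allowing $t_0>0$ makes the lower bounds stronger. All the controllers below satisfy \eqref{eq:speed} with $t_0=0$ when $\rho_0=\rd$. The same rates therefore hold for the problem of holding a population at its target, with the speed limit enforced at all times.
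\end{remark}

The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $n$, $D$, $G$ and $\rd$. The same applies to the thresholds implied by ``large $M$'' and ``large $k_p$''.

\section{Performance Limits}\label{sec:limits}
We first isolate the singular part of the Helmholtz projection. We then test \eqref{eq:pde} against a function on which the drift acts logarithmically more strongly than the control.

\subsection{The Helmholtz kernel}
Let $H_\tau$ be the periodic kernel of $\ee^{\tau\Delta}$. We use the standard bounds
\begin{equation}\label{eq:heat}
\|\nabla^jH_\tau\|_1\le C\tau^{-j/2}\ee^{-\tau/2}\quad(j=1,2,3),\qquad \int_\Omega|x|H_\tau\dd x\le C\sqrt\tau .
\end{equation}
Let $P=\nabla\Delta^{-1}\nabla\cdot$ be the projection onto periodic gradients. The operator $P\ee^{\tau\Delta}$ is convolution with the symmetric matrix kernel $\Pi_\tau=-\int_\tau^\infty\nabla^2H_s\dd s$, where $\nabla^2$ denotes the Hessian.

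\begin{lemma}\label{lem:kernel}
For every $r>0$, with $\omega=x/|x|$,
\begin{equation}\label{eq:kernel}
\Big\|\Pi_{r^2}-\mathbf 1_{\{r<|x|<1\}}\frac{A(\omega)}{|\Sph|\,|x|^n}\Big\|_1\le C,\qquad \|\nabla\Pi_{r^2}\|_1\le \frac Cr .
\end{equation}
Consequently, $\|\Pi_{r^2}\|_1\le C+C\log_+(1/r)$ and
\begin{align}
\|\Pi_{r^2}*(\rd b)-\rd\,(\Pi_{r^2}*b)\|_\infty&\le C\|b\|_\infty&&\text{for bounded }b,\label{eq:comm}\\
\|\Pi_{r^2}*b\|_\infty&\le\kappa\log_+(1/r)+C&&\text{for $G$-valued }b.\label{eq:log}
\end{align}
\end{lemma}

\begin{proof}
The gradient bound, and the first bound for $r\ge1$, follow from \eqref{eq:heat}. For $r<1$, the kernel $\Pi_{r^2}-\Pi_1$ is the periodization of $Z=-\int_{r^2}^1\nabla^2\Gamma_s\dd s$, where $\Gamma_s$ is the heat kernel of $\mathbb R^n$. For $x\ne0$,
\[
|\nabla^2\Gamma_s(x)|\le C\min\{s^{-1-n/2},|x|^{-n-2}\},\qquad
-\int_0^\infty\nabla^2\Gamma_s(x)\dd s=\nabla\frac{x}{|\Sph||x|^n}=\frac{A(\omega)}{|\Sph||x|^n}.
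\]
Hence $|Z|\le Cr^{-n}$ for $|x|\le r$, and $|Z|\le C|x|^{-n-2}$ for $|x|\ge1$. For $r<|x|<1$, $Z$ differs from $A(\omega)/(|\Sph||x|^n)$ by at most $Cr^2|x|^{-n-2}+C$. Each bound has integral at most $C$ over its region. Periodization does not increase the $\Leb^1$ norm, so \eqref{eq:kernel} follows.

From \eqref{eq:kernel} we get $\int|x||\Pi_{r^2}|\le C$. This gives \eqref{eq:comm}, because $\rd$ is Lipschitz. Finally, for $v\in\Sph$ and $G$-valued $b$, polar coordinates give
$v\cdot(\Pi_{r^2}*b)\le\int h(\Pi_{r^2}v)\le\kappa(v)\log_+(1/r)+C$.
\end{proof}

\subsection{Test functions}
For an integer $\nu\ge2$, let $J_\nu$ be the Jackson kernel, that is, the probability density proportional to $\prod_j\big(\sin(\nu x_j/2)/\sin(x_j/2)\big)^4$. It is an even trigonometric polynomial of degree at most $2\nu$ in each variable, and $\int|x|J_\nu\le C/\nu$. The function $\eta=J_\nu*H_{\nu^{-2}}$ has the same properties. For any trigonometric polynomial $T$ of this degree, the Bernstein and Nikol'skii inequalities \cite[Ch.~4]{dl}, applied in each variable, give
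\begin{equation}\label{eq:bern}
\|T\|_{p'}+\nu^{-1}\|\nabla T\|_{p'}\le C\nu^{n/p}\|T\|_1,\qquad 1/p+1/p'=1 .
\end{equation}

Given a closure $\ell$ and $v\in\Sph$, define a real zero-mean trigonometric polynomial $\phi_v$ by
\[
\hat\phi_v(k)=-\ii\,(\overline{\ell_k}\cdot v)\,\hat\eta(k).
\]
By Parseval's identity, every bounded real field $f$ satisfies
\begin{equation}\label{eq:parseval}
\int_\Omega f\cdot\nabla\phi_v\dd x=\frac1{|\Omega|}\sum_{k\ne0}\hat\eta(k)\,\big(k\cdot\hat f(k)\big)(\ell_k\cdot v).
\end{equation}
In particular, \eqref{eq:closure} yields
\begin{equation}\label{eq:dual}
\int_\Omega\Phi\cdot\nabla\phi_v\dd x=\int_\Omega\eta\,v\cdot\Phi\dd x\qquad\text{if $\Phi$ obeys $\ell$.}
\end{equation}

\begin{lemma}\label{lem:test}
Suppose that $\ell$ is the curl-free closure, or that $G=K\Ball$ and $\ell$ is arbitrary. Then, for some $v\in\Sph$,
\begin{equation}\label{eq:Iv}
I_v:=\int_\Omega\rd\,h(\nabla\phi_v)\dd x\ge\rd(0)\,\kappa\log\nu-C .
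\end{equation}
\end{lemma}

\begin{proof}
For the curl-free closure, $\nabla\phi_v=J_\nu*\Pi_{\nu^{-2}}v$. Therefore
\begin{equation}\label{eq:cf}
\|\nabla\phi_v-\Pi_{\nu^{-2}}v\|_1\le\|\nabla\Pi_{\nu^{-2}}\|_1\int_\Omega|x|J_\nu\dd x\le C .
\end{equation}
Choose $v$ with $\kappa(v)=\kappa$. Then \eqref{eq:Iv} follows from \eqref{eq:kernel} and $\rd(x)\ge\rd(0)-L|x|$, where $L$ is the Lipschitz constant of $\rd$.

Now let $G=K\Ball$, so that $\kappa(v)=\kappa$ for all $v$. Define
\[
f_v(x)=K\,\mathbf 1_{\{|x|<1\}}\big(\rd(0)-L|x|\big)_+\frac{A(\omega)v}{|A(\omega)v|},\qquad
Y(\ell)=\Big\langle\int_\Omega f_v\cdot\nabla\phi_v\dd x\Big\rangle_v .
\]
Since $|f_v|\le K\rd$, we have $\max_vI_v\ge Y(\ell)$. For the curl-free closure, \eqref{eq:kernel} and \eqref{eq:cf} give $Y\ge\rd(0)\kappa\log\nu-C$. It remains to show that $Y$ does not depend on $\ell$.

The matrix field $W(x)=\langle f_v(x)v^\top\rangle_v$ is supported in $\Ball$, and $W(Qx)=QW(x)Q^\top$ for every orthogonal $Q$. Its Fourier transform on $\mathbb R^n$, whose values at integer points are its Fourier coefficients, has the same symmetry. Fix $k\neq0$ and take $Q=2kk^\top/|k|^2-I$. Since $Qk=k$, the vector $\hat W(k)^\top k$ is fixed by $Q$. Hence it equals $\beta_kk$ for a scalar $\beta_k$. By \eqref{eq:parseval} and $k\cdot\ell_k=1$,
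\[
Y(\ell)=\frac1{|\Omega|}\sum_{k\ne0}\hat\eta(k)\,k^\top\hat W(k)\ell_k=\frac1{|\Omega|}\sum_{k\ne0}\hat\eta(k)\beta_k .
\]
The last sum does not involve $\ell$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}[Unavoidable steady-state error]\label{th:lower}
Let $M\ge1$.
\begin{enumerate}
\item[(i)] There is a smooth, time-invariant admissible drift such that every solution of speed $M$ obeying the curl-free closure satisfies
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1T\int_0^T\|e(\cdot,t)\|_p\dd t\ \ge\ c\,\exp\Big(-\Big(1+\frac np\Big)\frac M\kappa\Big),\qquad1\le p\le\infty .
\end{equation}
\item[(ii)] If $G=K\Ball$, the same statement holds for every translation-invariant linear closure, with $c/M$ in place of $c$. The drift may depend on the closure, but $c$ does not.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=\lceil C_0\exp(M/\kappa)\rceil$, where $C_0\ge2$ will be fixed below. Note that $M\le\kappa\nu$. Take $v$ from Lemma~\ref{lem:test} and write $\phi=\phi_v$. We can arrange that
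\begin{equation}\label{eq:diffterm}
D\int_\Omega\rd\Delta\phi\dd x\ge-C .
\end{equation}
In case (i), this holds because $\Delta\phi=v\cdot\nabla\eta$ and $\nabla\rd$ is bounded. In case (ii), replacing $v$ by $-v$ changes the sign of the integral and preserves $I_v$.

Choose a measurable $G$-valued field $g$ with $g\cdot\nabla\phi=h(\nabla\phi)$, and mollify it. Since $G$ is convex, we obtain a smooth admissible $g$ with $\int\rd g\cdot\nabla\phi\ge I_v-1$. Put
\[
\psi=g\cdot\nabla\phi+D\Delta\phi-M\eta .
\]
By \eqref{eq:pde}, \eqref{eq:dual} and \eqref{eq:speed}, for almost every $t>t_0$,
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\phi\rho=\int_\Omega\eta\,v\cdot\Phi+\int_\Omega\rho\,(g\cdot\nabla\phi+D\Delta\phi)\ge\int_\Omega\rho\psi\ge\int_\Omega\rd\psi-\|e\|_p\|\psi\|_{p'} .
\]
The integral $\int\phi\rho$ is bounded in time. Averaging over time therefore gives
\begin{equation}\label{eq:ratio}
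\|\psi\|_{p'}\,\liminf_{T\to\infty}\frac1T\int_0^T\|e\|_p\dd t\ge\int_\Omega\rd\psi\dd x .
\end{equation}
We have $M\int\rd\eta\le M\rd(0)+CM/\nu\le M\rd(0)+C$. Together with \eqref{eq:diffterm}, this yields
\[
\int_\Omega\rd\psi\dd x\ge I_v-R,\qquad R:=M\rd(0)+C .
\]
None of the constants so far depends on $C_0$. By \eqref{eq:Iv}, we can fix $C_0$ so that $I_v\ge R+1$.

In case (i), $\|\nabla\phi\|_1\le C\log\nu$ and $\Delta\phi=v\cdot\nabla\eta$. Thus \eqref{eq:bern} gives $\|\psi\|_{p'}\le C\nu^{n/p}(\log\nu+\nu+M)\le C\nu^{1+n/p}$, and \eqref{eq:ratio} proves \eqref{eq:lower}.

In case (ii), $\|\nabla\phi\|_1\le I_v/(K\rho_*)$, so \eqref{eq:bern} gives $\|\psi\|_{p'}\le CI_v\nu^{1+n/p}$. Since $(I_v-R)/I_v\ge1/(R+1)\ge c/M$, the claim again follows from \eqref{eq:ratio}.
\end{proof}

\begin{remark}
The theorem concerns individual solutions, so it also covers controllers that know $g$. Every admissible $G$ contains a ball centered at the origin. Hence, by (ii), no translation-invariant linear closure rejects all admissible drifts at a fixed finite speed.
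\end{remark}

\begin{remark}[An explicit drift]
For a disc and the curl-free closure, \eqref{eq:kernel} and \eqref{eq:cf} show that one can use a smoothing of the field $-K(\cos2\varphi,\sin2\varphi)$ on the annulus $1/\nu<|x|<1$, where $\varphi$ is the polar angle. The drift depends on $M$ and varies on scales as small as $\exp(-M/K)$.
\end{remark}

\section{Control Design}\label{sec:design}
We now show that \eqref{eq:lower} is attained for $p=\infty$. Writing $e_0=\rd-\rho_0$, the error dynamics are
\begin{equation}\label{eq:err}
e_t=D\Delta e+\nabla\cdot(\Phi+f),\qquad f=\rd g-D\nabla\rd-eg .
\end{equation}
We first study an auxiliary system that is common to all our controllers.

\subsection{Auxiliary system}
For $k_p\ge2$, let $y$ solve
\begin{equation}\label{eq:y}
y_t=D\Delta y-k_py+\nabla\cdot f,\qquad y(0)=e_0 .
\end{equation}
By Duhamel's formula, $k_py=\nabla\cdot F$, where
\begin{equation}\label{eq:F}
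F(t)=k_p\ee^{-k_pt}H_{Dt}*\nabla\Delta^{-1}e_0+\int_0^tk_p\ee^{-k_ps}H_{Ds}*f(t-s)\dd s .
\end{equation}
From now on we set $t_0=(2/k_p)\log_+(k_p^2\|e_0\|_\infty)$.

\begin{lemma}\label{lem:aux}
Let $k_p^{-1/2}\le\delta\le1$ and $t\ge t_0$. Suppose that
\begin{equation}\label{eq:hyp}
\|e(s)\|_\infty\le2\ee^{-k_ps/2}\|e_0\|_\infty+\delta,\qquad0\le s\le t .
\end{equation}
Then, at time $t$:
\begin{enumerate}
\item[(a)] $\|y\|_\infty\le Ck_p^{-1/2}$;
\item[(b)] $F=\rd b-\theta D\nabla\rd$, where $\theta\in[0,1]$ is a number and $b$ takes values in $G+C\delta\Ball$;
\item[(c)] $|PF|\le\frac\kappa2\rd\log k_p+C+C\delta\log k_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $t\ge t_0$, we have $\ee^{-k_pt/2}\|e_0\|_\infty\le k_p^{-2}$. Hence the first term in \eqref{eq:F} is a gradient bounded by $C/k_p$, and
\begin{equation}\label{eq:past}
\|e(t-s)\|_\infty\le3\delta\,\ee^{k_ps/2},\qquad0\le s\le t .
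\end{equation}
By \eqref{eq:heat}, $\|y\|_\infty\le k_p^{-2}+C\int_0^\infty\ee^{-k_ps/2}s^{-1/2}\dd s$. This proves (a).

For (b), \eqref{eq:heat} gives
\[
|H_\tau*(\rd g)-\rd\,(H_\tau*g)|+|H_\tau*\nabla\rd-\nabla\rd|\le C\sqrt\tau .
\]
By \eqref{eq:past}, the term $eg$ contributes at most $C\delta$ to $F$. Thus, up to an error of size $C\delta$,
\[
F=\rd\int_0^tk_p\ee^{-k_ps}H_{Ds}*g(t-s)\dd s-(1-\ee^{-k_pt})D\nabla\rd .
\]
The integral takes values in $G$, because $G$ is convex and contains $0$. Absorbing the error into $b$ proves (b).

For (c), applying $P$ replaces $H_{Ds}$ by $\Pi_{Ds}$ in the integral in \eqref{eq:F}. By \eqref{eq:comm} and \eqref{eq:log}, the term $\rd g$ contributes at most
\[
\int_0^\infty k_p\ee^{-k_ps}\Big(\frac\kappa2\rd\log_+\frac1{Ds}+C\Big)\dd s\le\frac\kappa2\rd\log k_p+C .
\]
The term $D\nabla\rd$ is fixed by $P$ and contributes at most $C$. By \eqref{eq:past}, the term $eg$ contributes at most $C\delta\int_0^\infty k_p\ee^{-k_ps/2}\|\Pi_{Ds}\|_1\dd s\le C\delta\log k_p$.
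\end{proof}

\subsection{Proportional feedback}
\begin{theorem}[Optimal uniform error]\label{th:prop}
For large $k_p$, the law $q=-k_pe$ with the curl-free closure is a controller. For every $\rho_0$ and every admissible drift, it satisfies
\begin{align}
\|e(t)\|_\infty&\le2\ee^{-k_pt/2}\|e_0\|_\infty+Ck_p^{-1/2},&&t\ge0,\label{eq:properr}\\
|U(x,t)|&\le\tfrac\kappa2\log k_p+C_1,&&t\ge t_0.\label{eq:propspeed}
\end{align}
Consequently, for large $M$,
\begin{equation}\label{eq:main}
c\exp(-M/\kappa)\le E_\infty(M)\le C\exp(-M/\kappa).
\end{equation}
\end{theorem}

\begin{proof}
The closed loop is \eqref{eq:y} with $y=e$. Thus $e$ is a fixed point of the map $e\mapsto y$, which satisfies
\[
\|y(t)\|_\infty\le\ee^{-k_pt}\|e_0\|_\infty+C_2\int_0^t\ee^{-k_ps}s^{-1/2}\big(1+\|e(t-s)\|_\infty\big)\dd s
\]
with $C_2\ge1$, together with the corresponding estimate for differences. Let
$\epsilon=C_2\int_0^\infty\ee^{-k_ps/2}s^{-1/2}\dd s=C_2\sqrt{2\pi/k_p}$.
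If $\epsilon\le1/2$, the map is a contraction on bounded continuous functions, and it preserves the bound \eqref{eq:hyp} with $\delta=2\epsilon$. This gives existence, uniqueness and \eqref{eq:properr}.

The error has zero mean. The density solves $\rho_t+\nabla\cdot(\rho g)-D\Delta\rho+k_p\rho=k_p\rd$, so it is positive by positivity of the fundamental solution \cite{aronson}. Hence the law is a controller.

Since $\nabla\cdot\Phi=-k_pe=-\nabla\cdot F$, we have $\Phi=-PF$. For $t\ge t_0$, Lemma~\ref{lem:aux}(c) gives $|\Phi|\le\frac\kappa2\rd\log k_p+C$, while \eqref{eq:properr} gives $\rho\ge(1-Ck_p^{-1/2})\rd$. Dividing proves \eqref{eq:propspeed}.

The choice $k_p=\exp(2(M-C_1)/\kappa)$ yields the upper bound in \eqref{eq:main}. The lower bound is Theorem~\ref{th:lower}(i).
\end{proof}

\subsection{A nonlinear closure}
The error in \eqref{eq:main} is caused by the closure. The same $q$ can be realized at a speed that does not grow with the gain.

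\begin{proposition}\label{pr:nonlinear}
Let $M>M_*:=K+D\|\nabla\log\rd\|_\infty$. For all $k_p$ above a threshold that also depends on $M$, the law $q=-k_pe$ has a nonlinear closure of speed $M$. The error still satisfies \eqref{eq:properr}, so its steady-state value can be made arbitrarily small.
\end{proposition}

\begin{proof}
Fix $M'\in(M_*,M)$ and let $\mathcal C=\{\Phi:|\Phi|\le M'\rd\}$. Use the curl-free closure before $t_0$. Afterwards, use the element of $\mathcal C$ of least $\Leb^2$ norm whose divergence is $q$. The density depends only on $q$, so it is the density of Theorem~\ref{th:prop}. By Lemma~\ref{lem:aux}(b), $|F|\le(M_*+Ck_p^{-1/2})\rd$. Hence $-F$ is feasible for $k_p$ large enough, and the selection is well defined.

The selection is measurable in time. Indeed, it is the $\Leb^2$ limit, as $j\to\infty$, of the minimizers over $\mathcal C$ of $\|\Phi\|_2^2+j\|P\Phi-\nabla\Delta^{-1}q\|_2^2$, and these depend continuously on $q$. Finally, $M'\rd\le M\rho$ for $t\ge t_0$ and $k_p$ large enough, by \eqref{eq:properr}.
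\end{proof}

\section{Two-Dimensional Framework}\label{sec:plane}
For finite $p$, Theorem~\ref{th:lower} leaves room for a smaller error. In the plane, we obtain one by using a much larger gain and saturating the flux on the small set where it is too large. Pointwise saturation would create curl, so we saturate the potential. Throughout this section, $n=2$.

\subsection{The set where the flux is large}
Identify $\mathbb R^2$ with $\mathbb C$, and let $S\mu(x)=-\frac1\pi\,\mathrm{p.v.}\!\int\mu(x-u)u^{-2}\dd u$ be the Beurling transform, the integral being taken with respect to area. We use the following result \cite[Cor.~1.8 of the arXiv version]{aips}, rescaled from the unit disc. If $B$ is a disc and $\mu$ is measurable with $|\mu|\le\mathbf 1_B$, then
\begin{equation}\label{eq:aips}
\int_B(1-|\mu|)\,\ee^{|\mu|}\exp(\operatorname{Re}S\mu)\dd x\le|B| .
\end{equation}

\begin{lemma}\label{lem:tail}
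If $b:\Omega\to\Ball$ is measurable, then $|\{|Pb|>s\}|\le Cs^{3/2}\ee^{-2s}$ for $s\ge1$.
\end{lemma}

\begin{proof}
Extend $b$ periodically, and let $B=6\Ball$ and $\beta=b\mathbf 1_B$. The disc $B$ contains $\Omega+\Ball$. In complex notation $A(\omega)b=-\omega^2\bar b$, so the singular kernel in \eqref{eq:kernel} acts as
\[
b\mapsto-\frac1{2\pi}\int_{r<|u|<1}\overline{b(x-u)u^{-2}}\dd u .
\]
Let $r\to0$. The part of $S\beta$ coming from $|u|\ge1$ is bounded, and therefore
\begin{equation}\label{eq:PS}
|Pb|\le\tfrac12|S\beta|+C\quad\text{a.e. on }\Omega .
\end{equation}
For $s\ge2$ and an angle $\varphi$, apply \eqref{eq:aips} to $\mu=(1-1/s)\ee^{\ii\varphi}\beta$. This gives
\[
\int_B\exp\big((1-1/s)\operatorname{Re}(\ee^{\ii\varphi}S\beta)\big)\dd x\le s|B| .
\]
At a point where $|S\beta|>s$, the integrand is at least $\ee^{s-2}$ for $\varphi$ in an arc of length $2s^{-1/2}$. Integrating in $\varphi$ gives $|\{x\in B:|S\beta|>s\}|\le Cs^{3/2}\ee^{-s}$. By \eqref{eq:PS}, the claim holds for large $s$, and hence for all $s\ge1$ after enlarging $C$.
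\end{proof}

\subsection{Saturating the potential}
Let $d(x,x')$ be the infimum of $\int_\gamma\rd\dd s$ over paths $\gamma$ joining $x$ to $x'$. For continuous $\zeta$, define
\begin{equation}
\Tm\zeta(x)=\min_{x'\in\Omega}\{\zeta(x')+m\,d(x,x')\}.
\end{equation}
Then $\Tm\zeta\le\zeta$ and $|\nabla\Tm\zeta|\le m\rd$ almost everywhere. The map $\Tm$ is $1$-Lipschitz in the uniform norm.

\begin{lemma}\label{lem:trunc}
Let $\sigma,\theta\in[0,1]$, and let $b:\Omega\to G+\sigma\Ball$ be measurable. Let $\zeta$ be continuous with $\nabla\zeta=PF$, where $F=\rd b-\theta D\nabla\rd$. Then, for large $m$,
\begin{equation}
\|\zeta-\Tm\zeta\|_\infty\le C\exp\Big(-\frac m{\kappa+\sigma}\Big),\qquad
|\{\zeta\ne\Tm\zeta\}|\le Cm^{3/2}\exp\Big(-\frac{2m}{K+\sigma}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\ne x'$ and put $r=|x-x'|$, $\zeta_r=H_{r^2}*\zeta$ and $a_r=|\Pi_{r^2}*b|$. We have $\Delta\zeta=\nabla\cdot F$ and $\nabla\zeta_r=\Pi_{r^2}*F$. Hence \eqref{eq:heat}, \eqref{eq:kernel} and \eqref{eq:comm} give
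\[
\|\zeta-\zeta_r\|_\infty\le\|F\|_\infty\int_0^{r^2}\|\nabla H_s\|_1\dd s\le Cr,\qquad
\|\nabla^2\zeta_r\|_\infty\le\frac Cr,\qquad|\nabla\zeta_r|\le\rd a_r+C .
\]
By Taylor's formula, $\zeta(x)-\zeta(x')\le r\rd(x)a_r(x)+Cr$. Since $|A(\omega)v|=1$ in the plane, the proof of \eqref{eq:log} also gives
\begin{equation}\label{eq:ar}
a_r\le(\kappa+\sigma)\log_+(1/r)+C .
\end{equation}
In particular, $ra_r\le C$. We have $\rho_*r\le d(x,x')\le Cr$. Moreover $r\rd(x)\le d(x,x')+Cr^2$, because every path from $x$ to $x'$ begins with an arc of length $r$ that stays within distance $r$ of $x$. Combining these bounds,
\begin{equation}\label{eq:incr}
\zeta(x)-\zeta(x')-m\,d(x,x')\le d(x,x')\,\big(a_r(x)+C_3-m\big).
\end{equation}

By \eqref{eq:ar}, for large $m$ the right-hand side can be positive only if $r<r_*:=\exp((C-m)/(\kappa+\sigma))$. In that case it is at most $Cr\log(r_*/r)\le Cr_*$. Maximizing over $x'$ proves the first claim.

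If $\zeta(x)>\Tm\zeta(x)$, then \eqref{eq:incr} shows that $a_r(x)>m-C_3$ for some $r>0$. Let $u=(|Pb|-m+C_3+1)_+$. Since $a_r\le H_{r^2}*|Pb|$, we get $(H_{r^2}*u)(x)>1$. The heat maximal function is of weak type $(1,1)$ \cite[Ch.~I and III]{stein}, so
\[
|\{\zeta\ne\Tm\zeta\}|\le C\|u\|_1=C\int_{m-C_3-1}^\infty|\{|Pb|>s\}|\dd s .
\]
Applying Lemma~\ref{lem:tail} to $b/(K+\sigma)$ proves the second claim.
\end{proof}

\subsection{Anti-windup control design}
Given $M$, set
\begin{equation}
\varepsilon_p=\exp\Big(-\frac M\kappa-\frac{2M}{pK}\Big),\qquad k_p=\varepsilon_1^{-2},\qquad\tau=\frac1{k_p},\qquad m=M-\frac4{\rho_*}.
\end{equation}
The controller has one internal state $z$, which reproduces the part of the error caused by saturation:
\begin{equation}\label{eq:aw}
\begin{aligned}
&\Phi=-\nabla\xi,\qquad \zeta=k_p\Delta^{-1}(e-z),\qquad
\xi=\begin{cases}\zeta,&t<t_0,\\ H_\tau*\Tm\zeta,&t\ge t_0,\end{cases}\\
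&z_t=D\Delta z+\Delta(\zeta-\xi),\qquad z(0)=0 .
\end{aligned}
\end{equation}
It does not use $g$ and does not depend on the exponent $p$.

\begin{theorem}[Optimal planar exponents]\label{th:plane}
Let $n=2$ and let $M$ be large. Then \eqref{eq:aw} is a curl-free controller of speed $M$. For every $\rho_0$, every admissible drift and every $p\in[1,\infty]$,
\begin{equation}\label{eq:planeerr}
\|e(t)\|_p\le CM^{5/2}\varepsilon_p,\qquad t\ge t_0 .
\end{equation}
In particular, if $G=K\Ball$, then
\begin{equation}\label{eq:disc}
c\exp\Big(-\Big(1+\frac2p\Big)\frac MK\Big)\le E_p(M)\le CM^{5/2}\exp\Big(-\Big(1+\frac2p\Big)\frac MK\Big),
\end{equation}
and no translation-invariant linear closure achieves a better exponent.
\end{theorem}

\begin{proof}
Up to time $t_0$, we have $z=0$ and the closed loop is that of Theorem~\ref{th:prop}. Afterwards, $\Delta\zeta$ and $\Delta\xi$ are globally Lipschitz functions of $e-z$ in the uniform norm. Picard iteration in Duhamel's formula therefore gives a unique global continuous pair $(e,z)$, both components having zero mean. Subtracting the equation for $z$ from \eqref{eq:err} shows that $y=e-z$ solves \eqref{eq:y}. Hence $\nabla\zeta=PF$ at all times.

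Let $\delta=1/M$. For large $M$, \eqref{eq:properr} shows that \eqref{eq:hyp} holds on $[0,t_0]$ and that $\|e(t_0)\|_\infty<\delta$. Let $[t_0,T)$ be the maximal interval on which $\|e\|_\infty<\delta$. On this interval Lemma~\ref{lem:aux} applies, and so does Lemma~\ref{lem:trunc} with $\sigma=C/M$. Note that
\[
\frac m{\kappa+\sigma}\ge\frac M\kappa-C,\qquad\frac m{K+\sigma}\ge\frac MK-C .
\]
The two estimates of Lemma~\ref{lem:trunc} therefore give $\|\zeta-\Tm\zeta\|_p\le CM^{3/2}\varepsilon_p$. Also, $\|\Tm\zeta-\xi\|_\infty\le CM\sqrt\tau$, and $\sqrt\tau=\varepsilon_1\le\varepsilon_p$. Since $\log k_p\le CM$, Lemma~\ref{lem:aux}(c) gives $|\nabla\zeta|\le CM$. Thus $w=\zeta-\xi$ satisfies
\[
\|w\|_p\le CM^{3/2}\varepsilon_p,\qquad\|\nabla w\|_\infty\le CM\qquad\text{on }[t_0,T).
\]

Now $z(t)=\int_0^{t-t_0}\Delta H_{Ds}*w(t-s)\dd s$. We use the bound on $\nabla w$ for $s<\tau$ and the bound on $w$ for $s\ge\tau$. By \eqref{eq:heat},
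\[
\|z(t)\|_p\le CM\int_0^\tau\frac{\mathrm ds}{\sqrt s}+CM^{3/2}\varepsilon_p\int_\tau^\infty\frac{\ee^{-Ds/2}}s\dd s\le CM^{5/2}\varepsilon_p .
\]
Lemma~\ref{lem:aux}(a) gives $\|y\|_\infty\le C\varepsilon_1$, so \eqref{eq:planeerr} holds on $[t_0,T)$. For $p=\infty$ and large $M$, it yields $\|e\|_\infty\le\delta/2$. By continuity, $T=\infty$.

For $t\ge t_0$ and large $M$, we have $\rho\ge\rho_*/2$ and $H_\tau*\rd\le\rd+\delta\le\rho+2\delta$. Thus $\rho$ remains a probability density, and
\[
|\Phi|\le m\,H_\tau*\rd\le\Big(M-\frac4{\rho_*}\Big)\Big(1+\frac4{\rho_*M}\Big)\rho\le M\rho .
\]
For a disc, $\kappa=K$ by Remark~\ref{rem:kappa}, and the remaining claims follow from Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}[Mean-square error]
For a disc, $E_2(M)=\exp(-2M/K+O(\log M))$. For the square $|g_j|\le K_1$, Theorems~\ref{th:lower} and~\ref{th:plane} show that all limit points of $-(K_1/M)\log E_2(M)$ lie between $\pi/4+1/\sqrt2\approx1.49$ and $\pi/2\approx1.57$.
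\end{remark}

\section{Applications}\label{sec:app}
\subsection{The switching law}
The law proposed in \cite{source} is
\begin{equation}\label{eq:switch}
q=-k_pe-k_s\operatorname{sign}(e)+\alpha(t),
\end{equation}
and on periodic domains it is used with a constant gain $k_s$. Since $q$ and $e$ have zero mean, $|\alpha|\le k_s$. Hence $|q+k_pe|\le2k_s$. This also holds for Filippov solutions and for regularizations of the sign with values in $[-1,1]$.

\begin{proposition}\label{pr:switch}
For all $k_p,k_s\ge0$ there is a smooth, time-invariant admissible drift with the following property. Whatever the closure, every solution with $|\nabla\cdot\Phi+k_pe|\le2k_s$ satisfies
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T\|e\|_1\dd t\ge\frac c{1+k_s+\sqrt{k_p}} .
\end{equation}
\end{proposition}

\begin{proof}
Choose $K_0>0$ with $K_0\Ball\subset G$. For an integer $j\ge1$, let $g=(K_0\cos jx_1,0,\dots,0)$ and $\phi=j^{-1}\sin jx_1$. Put
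\[
\psi=g\cdot\nabla\phi+D\Delta\phi=K_0\cos^2jx_1-Dj\sin jx_1 .
\]
Two integrations by parts give $\int\rd\psi\ge K_0/2-C/j$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\phi\rho=\int_\Omega\rho\psi-\int_\Omega q\phi\ge\frac{K_0}2-\frac{C(1+k_s)}j-\Big(K_0+Dj+\frac{k_p}j\Big)\|e\|_1 .
\]
Take $j=\lceil C_4(1+k_s+\sqrt{k_p})\rceil$, with $C_4\geq1$ so large that $C(1+k_s)/j\le K_0/4$. Averaging in time proves the claim.
\end{proof}

\begin{remark}
Proposition~\ref{pr:switch} does not contradict \cite[Th.~3]{source}, which concerns bounding systems with constant drifts. It shows that their convergence does not transfer to all bounded drifts, as is asserted in \cite[Sec.~IV-A and VI-B]{source}. The source term of the actual error equation contains $\rho\,\nabla\cdot g$, and a bound on $|g|$ does not control it.
\end{remark}

\begin{remark}[Proportional feedback is suboptimal for finite $p$]
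Suppose that the controller of Theorem~\ref{th:prop} has speed $M\ge1$. Then \eqref{eq:lower} and \eqref{eq:properr} give $k_p^{-1/2}\ge c\exp(-M/\kappa)$. By Proposition~\ref{pr:switch} with $k_s=0$, its worst-case error is at least $c\exp(-M/\kappa)$ in every $\Leb^p$. For a disc, \eqref{eq:aw} therefore squares the $\Leb^2$ error of proportional feedback at the same speed, up to a power of $M$.
\end{remark}

\subsection{Terrain-induced drifts}
The robotic example of \cite{source} uses a drift that is the gradient of a terrain profile. Such drifts escape the obstruction of Theorem~\ref{th:lower}(i). If $g$ is the gradient of a periodic function, then $\Pi_\tau*g=H_\tau*g$, so \eqref{eq:log} holds without the logarithm. The proofs of Lemma~\ref{lem:aux}(c) and Theorem~\ref{th:prop} then give $|U|\le C$ for $t\ge t_0$, uniformly in $k_p$. The cost of the curl-free closure is thus due to drifts with a rotational part, such as winds and currents.

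\section{Conclusions}\label{sec:concl}
On periodic domains of dimension at least two, the curl-free closure limits robust density control to a uniform error of order $\exp(-M/\kappa)$ at speed $M$. Proportional feedback already reaches this limit, so switching terms, memory and knowledge of the drift can improve it by at most a constant factor. For drifts ranging over a ball, other translation-invariant linear closures cannot improve the exponent, whereas a nonlinear closure removes the limit. For planar drifts ranging over a disc, we also determined the optimal exponent in every $\Leb^p$.

Several questions remain open. For finite $p$, we have not determined the exponent when $n\ge3$ or when the planar set $G$ is not a disc. We do not know whether the powers of $M$ in Theorem~\ref{th:lower}(ii) and in \eqref{eq:disc} are needed. Reflective boundaries are not treated. Finally, our controllers use exponentially large gains and exact density measurements, so the upper bounds do not by themselves give guarantees when the density is estimated from finitely many agents.

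\end{document}
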